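# Statistical and computational thresholds for deformed stationary signals with arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian signal with known band-pass spectrum is modulated or time warped by an unknown slowly varying function, and is observed in white noise. Practical methods treat the time slices of a time-frequency transform as independent. We ask whether the neglected correlations allow weaker signals to be processed, and at what computational cost.

The number of slices grows like a power of the record length, below its square root, and the spectral measure is arbitrary within a fixed band. Two explicit indices $\Lambda$ and $\Gamma$ of the spectrum then give the thresholds, up to subpolynomial factors. Detection is possible exactly when $\Lambda+\Gamma$ is large, and the spectrogram suffices when $\Lambda$ is large. When $\Lambda$ is small, all low-degree polynomial statistics fail to detect the signal. Under the partite hypergraph planted clique conjecture, no polynomial-time algorithm can then detect it or estimate the deformation, although exhaustive search does both if $\Gamma$ is large. For spectra made of separated narrow bands, the two detection thresholds are also the thresholds for estimation.

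## 1. Introduction

The sound of an engine that changes speed can be described by a fixed random texture played on a varying clock. Clerc and Mallat [2] showed that such a deformation acts approximately as a transport in the time-frequency or time-scale plane. Omer and Torrésani [1] built on this observation a Gaussian model, called *timbre × dynamics*, and likelihood methods for estimating the deformation from one record.

These methods use one time slice of the transform at a time. The same simplification is made in [3], where it is motivated by the size of the full covariance matrix. Later algorithms rely on synthesis models [4] or on learning [5]. In searches for gravitational waves, a similar choice separates semi-coherent from coherent methods [6]. Since a random signal may stay correlated over many slices, two questions arise. For which timbres do these correlations lower the signal level at which inference is possible? Can an efficient algorithm exploit them?

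We study both deformation models of [1], for an arbitrary known spectral measure in a fixed band, and for the worst deformation with given small bounds on its first two derivatives. The answers involve an index $\Lambda$, which depends on the spectrum at coarse resolution, and an index $\Gamma$, which depends on its finest details. In the table, "large" and "small" mean above $L^{\varepsilon}$ and below $L^{-\varepsilon}$, where $L$ is the record length. Estimation means a polynomial improvement on the a priori uncertainty.

| Regime | Detection | Estimation of the deformation |
|---|---|---|
| $\Lambda$ large | by the spectrogram | by the spectrogram, for separated narrow bands |
| $\Lambda$ small, $\Gamma$ large | possible but hard | possible but hard |
| $\Lambda$ and $\Gamma$ small | impossible | impossible |

"Hard" is conditional on the planted clique conjecture of Section 2.4. The other entries are unconditional, and so is a detection lower bound for polynomials of degree up to a power of $L$.

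The closest statistical results concern a single chirp [7] and a path of elevated means in a lattice [8]. The lower bounds of [8] use the unpredictable paths of [9, 10], whose multiscale idea we also use. Reductions from planted clique to estimation problems go back to [11, 12]. We borrow rejection kernels from [12, 13], and the use of a contraction followed by added noise from [14]. Hardness of path-sparse principal component analysis is shown in [15] for graphs whose consecutive layers are completely connected, so that the path has no regularity. Low-degree bounds for multi-frequency synchronization, with independent phases, appear in [16, 17].

Our reduction has two further tasks. It must turn a clique into a smooth curve, which is done with digits that switch at staggered times, as in a Gray code. It must also produce a Gaussian process with exactly the prescribed spectrum. For this we use a random synthesis operator made of independent stationary processes, in place of the random rotations of [13].

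Section 2 fixes the model. Sections 3 and 4 state the computational and statistical results, and Section 5 gives examples. Proofs are collected in Section 6.

## 2. Notations and background

### 2.1. Random signal models

Let $L=JT$, where $J$ and $T$ are integers and
$$L^{\alpha}\le J\le L^{1/2-\alpha}$$
for a fixed $\alpha>0$. The record consists of $J$ *slices* of length $T$. Set $B=J/T\le L^{-2\alpha}$ and
$$\Theta=\{\theta\in C^2[0,L]:\ \|\theta''\|_\infty\le T^{-2},\ \|\theta'\|_\infty\le B\}.$$
Up to a constant, $T$ is the time scale of the tangent approximation in [1, Theorem 1]. The number $B=L/T^2$ is the drift that the bound on $\theta''$ allows over the record.

Let $Z(t)=\int e^{2i\pi\nu t}d\hat Z(\nu)$ be a centered, circular, stationary Gaussian process. Its spectrum $\mathcal S$ is any finite positive measure on $[1/4,1/2]$, and may depend on $L$. We observe
$$Y[t]=x[t]+N[t],\qquad x[t]=(U_\theta Z)(t),\qquad 0\le t<L, \tag{1}$$
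where $N$ is an independent circular Gaussian white noise of variance one. The operator $U_\theta$ is a modulation or a time warping:
$$U_\theta Z(t)=e^{2i\pi\theta(t)}Z(t)\qquad\text{or}\qquad U_\theta Z(t)=\sqrt{1+\theta'(t)}\,Z(t+\theta(t)).$$
All results hold for both. In either case $x=\int e_{\theta,\nu}\,d\hat Z(\nu)$, where
$$e_{\theta,\nu}(t)=a_\theta(t)\,e^{2i\pi(\nu t+\kappa_\nu\theta(t))}$$
and $(a_\theta,\kappa_\nu)$ equals $(1,1)$ or $(\sqrt{1+\theta'},\nu)$. We write $\Sigma_\theta$ for the covariance of $x$, and
$$\delta_j=\theta'(jT),\qquad \nu^{\delta}=\nu+\kappa_\nu\delta .$$
Thus $\nu^{\delta_j}$ is the position of the frequency $\nu$ in slice $j$.

Limits are taken as $L\to\infty$. The positive constants $C,c$ may depend on $\alpha$ and on the fixed exponent $\varepsilon$ below, but not on $\mathcal S$ or $\theta$.

### 2.2. Gabor transform

Let $P_j$ be the restriction to slice $j$. We use the orthonormal Gabor basis
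$$g_{mj}[t]=T^{-1/2}e^{2i\pi mt/T}\,\mathbf 1_{jT\le t<(j+1)T},\qquad 0\le m<T,\quad 0\le j<J .$$
We also use three nested partitions of the frequency axis, all starting at $0$: *coarse cells* of length $B$, *bins* of length $1/T$, and *fine cells* of length $1/(8L)$.

**Lemma 1.** *Let $\theta,\tilde\theta\in\Theta$ and $\nu,\tilde\nu\in[1/4,1/2]$.*

*(a) One has*
$$|\langle P_je_{\theta,\nu},e_{\tilde\theta,\tilde\nu}\rangle|\le\frac{CT}{1+T|\nu^{\delta_j}-\tilde\nu^{\tilde\delta_j}|},\qquad |\langle e_{\theta,\nu},g_{mj}\rangle|\le\frac{C\sqrt T}{1+|m-T\nu^{\delta_j}|}.$$

*(b) If a positive measure $\mu$ on $[1/4,1/2]$ gives mass at most $\lambda/L$ to each fine cell, then $\|\int e_{\theta,\nu}e_{\theta,\nu}^*\,d\mu\|\le C\lambda$.*

*Proof.* On slice $j$, $e_{\theta,\nu}(t)=A(t)e^{2i\pi\nu^{\delta_j}t}$ with $|A|\le2$ and $|A'|\le C/T$. Summation by parts gives (a).

For (b), write $|\langle e_{\theta,\nu},v\rangle|=|F(\nu)|$ with $F(\nu)=\sum_tc_te^{2i\pi\nu\tau_t}$. Here $\|c\|\le2\|v\|$, and the $\tau_t$ are $1/2$-separated points of $[0,2L]$. Such sums satisfy $\int_0^1|F|^2\le3\|c\|^2$ [20], hence also $\int_0^1|F'|^2\le CL^2\|c\|^2$. On each fine cell, $\sup|F|^2\le8L\int|F|^2+2\int|FF'|$. Summing over cells gives $\int|F|^2d\mu\le C\lambda\|v\|^2$. □

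### 2.3. Gaussian estimates

For a matrix $A\succeq0$, define the *excess energy*
$$\mathcal E(A)=\langle AY,Y\rangle-\operatorname{tr}A.$$

**Lemma 2.**

*(a) Let $v$ be centered circular Gaussian with covariance $\Sigma$, and let $X=\langle Av,v\rangle$. Then*
$$\mathbb P(X<\eta\,\mathbb EX)\le e\eta,\qquad \mathbb P\big(X>2\mathbb EX+2y\|A^{1/2}\Sigma A^{1/2}\|\big)\le e^{-y}.$$
*The last norm is at most $\mathbb EX$.*

*(b) Given $x$, with probability at least $1-4e^{-y}$,*
$$|\mathcal E(A)-\langle Ax,x\rangle|\le\tfrac12\langle Ax,x\rangle+C(\sqrt y\,\|A\|_{\rm HS}+y\|A\|).$$

*(c) A centered Gaussian $n_1\times n_2$ matrix $\Phi$ satisfies $\mathbb P(\|\Phi\|^2>yv)\le(n_1+n_2)e^{-y/2}$, where $v=\max(\|\mathbb E\Phi\Phi^*\|,\|\mathbb E\Phi^*\Phi\|)$.*

*(d) Let $v,\tilde v$ be independent copies of a random vector with finite moments, independent of $N$. Every real polynomial $F$ of degree at most $D$ in the real and imaginary parts satisfies*
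$$|\mathbb EF(v+N)-\mathbb EF(N)|^2\le\operatorname{Var}F(N)\sum_{d=1}^D\frac{\mathbb E(2\Re\langle v,\tilde v\rangle)^d}{d!}.$$

*Proof.* Part (a) follows from Markov's inequality and $\mathbb Ee^{uX}=\det(I-uA^{1/2}\Sigma A^{1/2})^{-1}$. Take $u=-1/(\eta\mathbb EX)$ and $u=1/(2\|A^{1/2}\Sigma A^{1/2}\|)$. For (b), apply Bernstein's inequality to $\langle AN,N\rangle$. The cross term is Gaussian with variance at most $2\|A\|\langle Ax,x\rangle$. Part (c) is [19, Theorem 1.5]. Part (d) follows from [18, Theorem 2.6] and the Cauchy–Schwarz inequality. □

### 2.4. Planted cliques

Take $k$ parts of $Q$ vertices each, and include each set of $K$ vertices as a hyperedge independently with probability $1/2$. In the planted version, one vertex is drawn uniformly from each part, and all hyperedges on these $k$ vertices are added.

**Conjecture HPC.** *Fix $K\ge3$ and $\eta>0$, and let $k,Q\to\infty$ with $k\le Q^{1-\eta}$. For every randomized polynomial-time algorithm, the acceptance probabilities in the two models differ by $o(1)$.*

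This is the partite hypergraph planted clique conjecture of Brennan and Bresler [14, Conjecture 2.3]. We take it in the form that excludes every constant advantage and allows advice of polynomial size. The advice carries the parameters of (1), including $\mathcal S$. As is customary in such reductions, real arithmetic and Gaussian sampling are treated as exact. The conjecture is distinct from the worst-case hypothesis on hypercliques of fixed size refuted in [21].

## 3. Time slices and the computational threshold

### 3.1. Model and estimates

For the $k$-th coarse cell, let $E_k=T\mathcal S(\text{cell})$ be its mean energy per slice. The first index is
$$\Lambda=\sum_kE_k^2. \tag{2}$$

We test $Y=N$ against (1). The risk of a test is its false alarm probability plus its largest miss probability over $\Theta$. A test *detects* if its risk tends to $0$, and is *powerless* if its risk is at least $1-o(1)$.

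The trivial estimator of $(\delta_j)$ has error $B$. Following [1], we allow an unknown additive constant in $\theta'$, and set
$$f_\varepsilon=\sup_{u\in\mathbb R}\frac1J\,\#\{j:\ |\hat\delta_j-\delta_j-u|\le BL^{-\varepsilon}\}.$$
An estimator is *$\varepsilon$-uninformative* if $\mathbb Ef_\varepsilon\to0$ for some sequence of deformations in $\Theta$.

**Theorem 1.** *In the setting of Section 2.1, fix $\varepsilon>0$.*

1. *If $\Lambda\ge L^\varepsilon$, a test based on a weighted sum of the spectrogram detects.*
2. *There are $c>0$ and a law $\pi$ on $\Theta$, neither depending on $\mathcal S$, with the following property. If $\Lambda\le L^{-\varepsilon}$ and $\theta\sim\pi$, then uniformly over real polynomials $F$ of degree at most $L^c$,*
$$|\mathbb EF(Y)-\mathbb EF(N)|\le o(1)\sqrt{\operatorname{Var}F(N)}.$$
3. *If $\Lambda\le L^{-\varepsilon}$ and Conjecture HPC holds, every polynomial-time test is powerless and every polynomial-time estimator is $\varepsilon$-uninformative.*

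*Proof.* See Sections 6.1 and 6.4. □

**Remark 1.** Each hypothesis remains true when $\varepsilon$ decreases, so part 3 excludes every polynomial improvement on $B$. Part 2 covers all linear functionals of quadratic time-frequency distributions and of higher-order moment spectra up to order $L^c$, whatever the cost of evaluating them.

### 3.2. Estimation algorithm

Let $1\le w\le J$ be an integer. Split the spectrum into pieces, the $p$-th lying within $w/T$ of a point $\nu_p\in[1/4,1/2]$ and having mass $\rho_p/T$. For a set $\mathcal J$ of $w$ consecutive slices and a large constant $C_0$, put
$$A_\delta=\sum_p\rho_p\sum_{j\in\mathcal J}\ \sum_{|m-T\nu_p^\delta|\le C_0w}g_{mj}g_{mj}^*. \tag{3}$$

For detection, the pieces are the coarse cells and $w=J$. A signal is declared when $\mathcal E(A_0)>J\Lambda^{3/4}$.

For estimation, call $\mathcal S$ *$w$-resolved* if it is supported by bands $[\nu_p-w/T,\nu_p+w/T]$ with $\nu_{p+1}-\nu_p\ge8B$. The measure inside each band is arbitrary, and the bands serve as the pieces. Choose $\mathcal J$ containing $j$ and set
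$$\hat\delta_j=\operatorname*{argmax}_{\delta\in T^{-1}\mathbb Z\cap[-B,B]}\mathcal E(A_\delta). \tag{4}$$
For $w=1$ this is a search over shifts in a single slice, as in [1], with a simplified diagonal quadratic form.

## 4. Coherent methods and the statistical threshold

### 4.1. Model and estimates

For the $k$-th fine cell, let $\lambda_k=L\mathcal S(\text{cell})$ and $\omega_k=\lambda_k/(1+\lambda_k)$. Write $\lambda(\nu)$ and $\omega(\nu)$ for the values on the cell containing $\nu$. The second index is
$$\Gamma=\frac1J\sum_k\frac{\lambda_k^2}{1+\lambda_k}=T\int\omega\,d\mathcal S. \tag{5}$$

**Theorem 2.** *In the setting of Section 2.1, fix $\varepsilon>0$. No restriction is placed on computation.*

1. *If $\Lambda+\Gamma\le L^{-\varepsilon}$, every test is powerless and every estimator is $\varepsilon$-uninformative.*
2. *If $\Lambda+\Gamma\ge L^\varepsilon$, some test detects.*
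3. *If $\Gamma\ge L^\varepsilon(1+\Lambda)$, some estimator satisfies*
$$\inf_u\max_j|\hat\delta_j-\delta_j-u|\le CB\,L^{-\min(\varepsilon,\alpha)/10}$$
*with probability tending to one, uniformly over $\Theta$.*

For resolved spectra, the accuracy reaches the width of the bands, up to a factor $L^\varepsilon$, as soon as the corresponding detection threshold is passed.

**Theorem 3.** *In the same setting, let $\mathcal S$ be $w$-resolved.*

1. *If $\Lambda\ge L^\varepsilon$, the estimator (4) satisfies $|\hat\delta_j-\delta_j|\le L^\varepsilon w/T$ on all but $o(J)$ slices, with probability tending to one, uniformly over $\Theta$.*
2. *If $\Lambda+\Gamma\ge L^\varepsilon$, some estimator, not necessarily efficient, has the same property.*

*Proof of Theorems 2 and 3.* See Sections 6.1, 6.2 and 6.5. □

### 4.2. Estimation algorithm

Let $\eta=L^{-\min(\varepsilon,\alpha)/10}$. We first choose a set $\mathcal M\subset[1/4,1/2]$ of useful frequencies. For Theorem 3, it is the part covered by the bands. For Theorem 2, it is the part covered by the *heavy* bins, those whose mass exceeds $(\eta^8J)^{-1}$ times the mass of their coarse cell. Let $\Pi_{j,\delta}$ project onto the $g_{mj}$ such that $|m-T\nu^\delta|\le C_0$ for some $\nu\in\mathcal M$.

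Adding a constant to $\theta$ does not change the law of $Y$, so here we take $\theta(0)=0$. Round $\theta$ and $T\theta'$ to precision $10^{-3}$ at the multiples of $10^{-3}T$, and keep one function for each resulting pattern. This gives a net $\Theta_0\subset\Theta$ with $\log|\Theta_0|\le CJ\log L$. Each $\theta$ has a neighbor $\tilde\theta\in\Theta_0$ such that
$$\|\theta-\tilde\theta\|_\infty+T\|\theta'-\tilde\theta'\|_\infty\le10^{-2}. \tag{6}$$

Choose a point $f_k\in[1/4,1/2]$ in each fine cell that meets this interval. For $\tilde\theta\in\Theta_0$ and any set $\mathcal J$ of slices, put
$$H=\frac1L\sum_k\omega_k\,e_{\tilde\theta,f_k}e_{\tilde\theta,f_k}^*,\qquad \Pi=\sum_{j\in\mathcal J}\Pi_{j,\tilde\delta_j},\qquad A=\Pi H\Pi .$$
We *accept* $\tilde\theta$ if
$$\mathcal E(A)\ge\eta^3J\Gamma\quad\text{for every }\mathcal J\text{ with }|\mathcal J|\ge\eta J. \tag{7}$$
The test declares a signal if some $\tilde\theta$ is accepted. The estimator returns the slopes of any accepted $\tilde\theta$.

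## 5. Examples

Consider $R$ equal flat peaks of width $1/\tau$, spaced by at least $8B$, where $T\le\tau\le L$. Let $E$ be the total energy per slice. Then
$$\Lambda\asymp\frac{E^2}R,\qquad\Gamma\asymp\min\Big(E,\ \frac{E^2\tau}{RT}\Big).$$
Up to subpolynomial factors, the thresholds for both detection and estimation are
$$E\approx1+\sqrt{RT/\tau}\quad\text{(statistical)},\qquad E\approx\sqrt R\quad\text{(polynomial time, under HPC)}.$$
For $\tau=L$ and $R\asymp J\asymp L^{1/3}$, their ratio is $L^{1/6}$. Between them, exhaustive search locates the frequencies to nearly one bin on most slices, while efficient estimators are uninformative.

At the other extreme, suppose that $\mathcal S$ has a density that is constant on each bin. Then $\Gamma\le\Lambda$, and the spectrogram test attains the statistical threshold. A gap between the two detection thresholds thus requires spectral details finer than $1/T$. In all cases $\Gamma\le J\Lambda$.

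## 6. Proofs of the main results

### 6.1. Proof of Theorem 1(1) and Theorem 3(1)

In both uses of (3), $\sum_p\rho_p^2\asymp\Lambda$, and each $g_{mj}$ occurs for a bounded number of $p$. Hence $\|A_\delta\|\le\|A_\delta\|_{\rm HS}\le Cw\sqrt\Lambda$. We use Lemma 2 with $y=2\log L$, which allows a union bound over $\delta$.

Suppose that $|\delta-\delta_j|\le2w/T$ for all $j\in\mathcal J$. For $\nu$ in piece $p$, we have $T|\nu^{\delta_j}-\nu_p^\delta|\le4w$. By Lemma 1(a), if $C_0$ is large, the coefficients attached to $p$ capture energy at least $T/2$ of $P_je_{\theta,\nu}$. Therefore $\mathbb E\langle A_\delta x,x\rangle\ge cw\Lambda$. Lemma 2(a,b) gives, with probability $1-o(1)$,
$$\mathcal E(A_\delta)\ge cw\Lambda/\log L. \tag{8}$$
Under pure noise, $\mathcal E(A_\delta)\le Cw\sqrt\Lambda\log L$ with probability $1-o(1)$. Taking $w=J$ and $\delta=0$ proves Theorem 1(1).

For estimation, let $D=L^\varepsilon w$. We may assume $D\le2J$, since the claim is otherwise trivial. The grid point nearest to $\delta_j$ satisfies (8). Suppose instead that $|\delta-\delta_j|>D/T$. Throughout $\mathcal J$, the coefficients attached to $p$ are then at least $c(D+J|p-p'|)$ bins away from the true position of band $p'$. By Lemma 1(a),
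$$\mathbb E\langle A_\delta x,x\rangle\le Cw^2\sum_{p,p'}\frac{\rho_p\rho_{p'}}{(D+J|p-p'|)^2}\le C\Lambda L^{-2\varepsilon}.$$
With probability $1-o(1)$, all such $\delta$ therefore satisfy
$$\mathcal E(A_\delta)\le C(\Lambda L^{-2\varepsilon}+w\sqrt\Lambda)\log L,$$
which is below (8). Each slice thus fails with probability $o(1)$, uniformly, and Markov's inequality concludes. □

### 6.2. Proof of Theorem 2(2,3) and Theorem 3(2)

If $\Lambda+\Gamma\ge L^\varepsilon$, then for large $L$ either $\Lambda\ge L^{\varepsilon/3}$ or $\Gamma\ge L^{\varepsilon/3}(1+\Lambda)$. The first case was treated above. After renaming $\varepsilon$, we may assume $\Gamma\ge L^\varepsilon(1+\Lambda)$.

**Preliminary bounds.** The bins that are not heavy contribute to $\Gamma$ at most
$$J\sum_{\text{such bins}}\big(T\mathcal S(\text{bin})\big)^2\le\eta^{-8}\Lambda=o(\Gamma).$$
So both choices of $\mathcal M$ satisfy $T\int_{\mathcal M}\omega\,d\mathcal S\ge\Gamma/2$.

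The operator $P_j\Sigma_\theta P_j$ has the same norm as the integral operator on $L^2(\mathcal S)$ with kernel $\langle P_je_{\theta,\nu},e_{\theta,\tilde\nu}\rangle$. Lemma 1(a) and Schur's test give
$$\|P_j\Sigma_\theta P_j\|\le C\sqrt\Lambda\log L. \tag{9}$$

By Lemma 1(b), the matrix with columns $e_{\tilde\theta,f_k}/\sqrt L$ has bounded norm. Hence $\|H\|\le C$ and $\|H\|_{\rm HS}^2\le C\sum\omega_k^2\le CJ\Gamma$. Apply Lemma 2(b) with $y=CJ\log L$. With probability $1-o(1)$, for all pairs $(\tilde\theta,\mathcal J)$,
$$|\mathcal E(A)-\langle Ax,x\rangle|\le\tfrac12\langle Ax,x\rangle+o(\eta^3J\Gamma). \tag{10}$$
In particular, nothing is accepted under pure noise.

**The neighbor of $\theta$ is accepted.** Let $\tilde\theta$ satisfy (6), and define
$$z_k=\sqrt L\,\hat Z(\text{fine cell }k\cap\mathcal M),\qquad v=L^{-1/2}\sum_k\omega_kz_ke_{\tilde\theta,f_k},\qquad\zeta_j=\langle\Pi_{j,\tilde\delta_j}x,v\rangle.$$
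For $\nu\in\mathcal M$ in cell $k$, the phases of $e_{\theta,\nu}$ and $e_{\tilde\theta,f_k}$ differ by at most $\pi/4+\pi/50+o(1)$. For large $C_0$, Lemma 1(a) gives $\|(P_j-\Pi_{j,\tilde\delta_j})e_{\theta,\nu}\|\le\sqrt T/10$. Consequently $\Re\langle\Pi_{j,\tilde\delta_j}e_{\theta,\nu},e_{\tilde\theta,f_k}\rangle\ge T/2$, and
$$\Re\,\mathbb E\zeta_j\ge\frac T2\int_{\mathcal M}\omega\,d\mathcal S\ge\frac\Gamma4.$$
Wick's formula and (9) give
$$\operatorname{Var}\zeta_j\le\|P_j\Sigma_\theta P_j\|\,\mathbb E\|P_jv\|^2\le C\sqrt\Lambda\,\Gamma\log L=o(\eta^2\Gamma^2).$$
By Markov's inequality, with probability $1-o(1)$,
$$\sum_j|\zeta_j-\mathbb E\zeta_j|\le\eta J\Gamma/20,\qquad \sum_k\omega_k|z_k|^2\le J\Gamma\log L.$$
On this event, the Cauchy–Schwarz inequality gives, for all $|\mathcal J|\ge\eta J$ at once,
$$\frac{\eta J\Gamma}5\le\Big|\sum_{j\in\mathcal J}\zeta_j\Big|\le\langle Ax,x\rangle^{1/2}(J\Gamma\log L)^{1/2}.$$
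Together with (10), this implies (7).

**Accepted deformations overlap the signal.** For $\tilde\theta\in\Theta_0$, put
$$\phi_j=\Gamma^{-1}\int\omega(\nu)\,\|\Pi_{j,\tilde\delta_j}e_{\theta,\nu}\|^2d\mathcal S(\nu).$$
Consider the pairs $(\tilde\theta,\mathcal J)$ such that $\phi_j\le\eta^7$ on $\mathcal J$. Split $\mathcal S=\mathcal S^++\mathcal S^-$ according to whether $\lambda(\nu)>1$ or not. Split $x=x^++x^-$ accordingly, and let $\Sigma^-$ be the covariance of $x^-$.

With probability at least $1-1/L$, every squared Gabor coefficient of $x^+$ is at most $2\log L$ times its mean. Then, for all these pairs,
$$\langle Ax^+,x^+\rangle\le C\|\Pi x^+\|^2\le C\eta^7J\Gamma\log L.$$
For $x^-$, symmetry and Lemma 1(b) give
$$\begin{aligned}\|\Pi\Sigma^-\Pi\|_{\rm HS}^2&\le2\iint_{\lambda(\tilde\nu)\le\lambda(\nu)}|\langle\Pi e_{\theta,\nu},e_{\theta,\tilde\nu}\rangle|^2\,d\mathcal S^-(\tilde\nu)\,d\mathcal S^-(\nu)\\&\le C\int\lambda(\nu)\|\Pi e_{\theta,\nu}\|^2d\mathcal S^-(\nu)\le C\eta^7J\Gamma.\end{aligned}$$
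Thus $\mathbb E\langle Ax^-,x^-\rangle\le\|H\|_{\rm HS}\|\Pi\Sigma^-\Pi\|_{\rm HS}\le C\eta^{7/2}J\Gamma$. Since $\|\Sigma^-\|\le C$, Lemma 2(a) with $y=CJ\log L$ shows that $\langle Ax^-,x^-\rangle=o(\eta^3J\Gamma)$ for all these pairs.

By (10), with probability $1-o(1)$ every accepted $\tilde\theta$ satisfies
$$\phi_j>\eta^7\quad\text{for all but }\eta J\text{ slices}. \tag{11}$$

**Resolved spectra.** Suppose $|\tilde\delta_j-\delta_j|>D/T$, with $D=L^\varepsilon w\le2J$. The distance estimate of Section 6.1 gives $\phi_j\le Cw/D^2<\eta^7$. Hence (11) proves Theorem 3(2).

**General spectra.** Let $n_j$ be the integer nearest to $T(\tilde\delta_j-\delta_j)$ for modulation, and to $T(\tilde\delta_j-\delta_j)/(1+\delta_j)$ for warping. Then $|n_j|\le3J$ and $|n_{j+1}-n_j|\le C$.

Choose a point $\nu_p\in\mathcal M$ in each heavy bin. Lemma 1(a) gives $\phi_j\le C\bar\phi(n_j)$, where
$$\bar\phi(n)=\frac T\Gamma\int\omega(\nu)\sum_p\big(1+|T(\nu_p-\nu)+\kappa_{\nu_p}n|\big)^{-2}d\mathcal S(\nu).$$
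For fixed $p$ and $\nu$, the summand adds up over $|n|\le3J$ to at most $C(1+|\nu_p-\nu|/B)^{-2}$. Each coarse cell has at most $\eta^8J$ heavy bins, so
$$\sum_{|n|\le3J}\bar\phi(n)\le C\eta^8J.$$
By (11), the sequence $(n_j)$ takes at most $C\eta J$ distinct values. Its steps are bounded, so its oscillation is at most $C\eta J$. Hence $\tilde\delta_j-\delta_j$ is constant up to $O(\eta B+B^2+1/T)=O(\eta B)$. □

### 6.3. A family of unpredictable deformations

Fix an integer $s\ge\max(25,5/\varepsilon)$, and set
$$r=s^2,\qquad d_0=\lceil(r+s+3)/\alpha\rceil,\qquad K=r+d_0.$$
Let $b$ be the least even integer with $2b^{r+s+3}\ge J$. Put
$$Q=\lceil b^{1+1/(2K)}\rceil,\qquad h_\ell=b^{\ell+s+2},\qquad [Q]=\{0,\dots,Q-1\}.$$
For large $L$, $b$ is at least a fixed power of $L$, and
$$Q\ge2b,\qquad(Q/b)^K\le b,\qquad L^{-\varepsilon}\le b^{-5s},\qquad J\le2h_{r+1}=(1+o(1))J. \tag{12}$$

Take a smooth function $\varrho$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $1\le\ell\le r$, define
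$$\chi_\ell(u)=\operatorname{sign}\big(\cos(\pi u/h_\ell)\big)\,\varrho\Big(b^{-\ell-2}\operatorname{dist}\big(u,h_\ell(\mathbb Z+\tfrac12)\big)\Big),\qquad\psi_\ell(u)=\int_{-h_\ell/2}^u\chi_\ell .$$
The *blocks of level $\ell$* are the level sets of $i_\ell(u)=\lfloor(u+h_\ell/2)/(2h_\ell)\rfloor$. Their endpoints are integers, and $\psi_\ell$ vanishes near them.

Let $\varphi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Given digits $\xi_{\ell,i}\in[Q]$ and numbers $\beta_i\in[0,b]$, set
$$\theta(Tu)=\sum_{\ell=1}^r\xi_{\ell,i_\ell(u)}\,Q^{\ell-1}\psi_\ell(u)+\sum_i\beta_i\,\varphi(u/b-i). \tag{13}$$
The right side is smooth. Its first derivative is bounded by $Q^r+C\le J$, and its second by $C/b$. Thus $\theta\in\Theta$.

For $q\in[Q]^r$, let $\theta_q$ be the function (13) with the same $\beta$ and with all digits of level $\ell$ equal to $q_\ell$. On slice $j$ we have $\theta=\theta_{q(j)}$, where $q(j)=(\xi_{\ell,i_\ell(j)})_\ell$.

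**Lemma 3.** *Fix $j$ and $\beta$.*

*(a) An interval of length $1/T$ contains $\theta_q'(jT)$ for at most $2b^{s+1}$ values of $q$.*

*(b) Let $Z_1,\dots,Z_M$, with $M\le L^C$, be independent processes with spectrum $\mu$ on $[1/4,1/2]$ and coarse cell energies $E_k^\mu$. Let $\Phi$ have the columns $P_jU_{\theta_q}Z_m$. Then*
$$\|\mathbb E\Phi\Phi^*\|\le b^{s+2}M\max_kE_k^\mu,$$
*and with probability at least $1-e^{-2b}$,*
$$\|\Phi\|^2\le b^{s+4}\max\Big(M\max_kE_k^\mu,\ \sum_kE_k^\mu\Big).$$

*Proof.* Call level $\ell$ *active* if $j$ is within $b^{\ell+2}$ of $h_\ell(\mathbb Z+\frac12)$. For $\ell'<\ell$, this set is contained in $h_{\ell'}\mathbb Z$, because $b$ is even. If both levels are active, then $h_{\ell'}/2\le2b^{\ell+2}$, which forces $\ell-\ell'\ge s$. So at most $s$ levels are active.

Fix the active digits. The others contribute $\sum\pm q_\ell Q^{\ell-1}$ to $T\theta_q'(jT)$, with fixed signs. These integers are distinct, as one sees from the lowest digit at which two choices differ. This proves (a), since $Q^s\le b^{s+1}$.

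For (b), an interval of length $1/T$ can only be reached by frequencies $\nu$ from boundedly many coarse cells. By (a), the pairs $(q,\nu)$ whose shifted frequency lies in it have mass at most $Cb^{s+1}\max_kE_k^\mu/T$, for the product of counting measure and $\mu$. Schur's test, used as in (9), gives the bound on $\mathbb E\Phi\Phi^*$.

The matrix $\mathbb E\Phi^*\Phi$ is block diagonal in $m$. By (a) and Lemma 1(a), its absolute row sums are at most $Cb^{s+1}T\mu(\mathbb R)\log L\le b^{s+2}\sum_kE_k^\mu$. Apply Lemma 2(c) with $y=b^2$. □

**Lemma 4.** *Fix the digits of level $r$, and let the others be independent and uniform. Suppose that $F_j\ge0$ and $\sum_qF_j(q)\le\eta\le1/(2h_1)$ for each $j$. Then*
$$\mathbb E\exp\sum_jF_j(q(j))\le\exp(2h_2\eta).$$

*Proof.* Put $F_j^{(\ell)}=(2/Q)^{\ell-1}\sum_{q_1,\dots,q_{\ell-1}}F_j\le b^{1-\ell}\eta$. Given the digits above level $\ell$, the sums of $F_j^{(\ell)}(q(j))$ over distinct blocks of level $\ell$ are independent. Each lies in $[0,1]$.

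A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Integrating out level $\ell$ therefore replaces $F^{(\ell)}$ by $F^{(\ell+1)}$ in the upper bound. Finally, $\sum_jF_j^{(r)}\le Jb^{1-r}\eta\le2h_2\eta$. □

We also record that an accurate estimate nearly reveals a digit. Level $r$ is inactive on all but $o(J)$ slices. The other terms of (13) contribute at most $Q^{r-1}+C$ to $T\delta_j$, and $JL^{-\varepsilon}=o(Q^{r-1})$. So on these slices,
$$|\hat\delta_j-\delta_j-u|\le BL^{-\varepsilon}\ \Longrightarrow\ \big|\chi_r(j)\,TQ^{1-r}(\hat\delta_j-u)-\xi_{r,i_r(j)}\big|\le2. \tag{14}$$

### 6.4. Proof of Theorem 1(2,3)

Take a $K$-uniform hypergraph with $Kb$ parts of size $Q$. These parameters are in the range of Conjecture HPC. Arrange the parts in $K$ groups of $b$, and label the $n=bQ$ vertices of each group by $[b]\times[Q]$.

The first $r$ groups encode the deformation. Let $\xi_{\ell,i}$ be the label of the clique vertex in part $i\bmod b$ of group $\ell$, and take $\beta=0$. Formula (13) then defines the law $\pi$.

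**Gaussian entries.** We read only the hyperedges with one vertex in each group. Let $p_0,p_1$ be the circular Gaussian densities of variance one and means $0$ and $1/b$. Replace a present hyperedge by a sample of $p_1$. Replace an absent one by a sample of the density proportional to $(2p_0-p_1)_+$, obtained by rejection from $p_0$.

For a fair bit, the result has law $p_0$ up to a total variation error of at most $\int(p_1-2p_0)_+\le e^{-cb^2}$. Up to a total error $o(1)$, we thus obtain a tensor $W\in\mathbb C^{n^K}$ that is white noise in the null model. In the planted model it is white noise plus $b^{-1}\mathbf 1_{\rm cl}$, where $\mathbf 1_{\rm cl}$ marks the tuples of clique vertices.

**Synthesis of the spectrum.** Rank the coarse cells by decreasing energy. The cell of rank $k$ has energy at most $\sqrt{\Lambda/k}$. Let $\mathcal S_d$ be the restriction of $\mathcal S$ to the ranks $n^{d-1}\le k<n^d$. Since $n^{d_0}>L$, we have $\mathcal S=\sum_{d=1}^{d_0}\mathcal S_d$.

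Let $m=(m_1,\dots,m_{d_0})$ range over the choices of one vertex in each of the last $d_0$ groups. Draw independent processes $Z^{(d)}_{m_1,\dots,m_d}$ with spectra $\mathcal S_d$, and put
$$Z_m=\sum_{d=1}^{d_0}b^{d/2-d_0}Z^{(d)}_{m_1,\dots,m_d}.$$
Define the linear map
$$\Phi W=\sum_{j,q,m}W\big[(i_1(j),q_1),\dots,(i_r(j),q_r),m\big]\,P_jU_{\theta_q}Z_m,$$
with the $i_\ell$ reduced modulo $b$. Only polynomially many samples of the processes are needed.

Each group contains exactly $b$ clique vertices. Hence
$$\Phi\mathbf 1_{\rm cl}=U_\theta Z,\qquad Z=\sum_db^{-d/2}\sum_{m_1,\dots,m_d\text{ in the clique}}Z^{(d)}_{m_1,\dots,m_d}. \tag{15}$$
For every position of the clique, $Z$ has exactly the spectrum $\mathcal S$.

**Norm of the synthesis.** Fix $j$ and $d$, and apply Lemma 3(b) with $M=n^d$. For $\mathcal S_d$, the largest cell energy is at most $\sqrt\Lambda\,n^{-(d-1)/2}$, and the total is at most $\sqrt\Lambda\,n^{d/2}$. The squared norm is therefore at most $b^{s+4}\sqrt\Lambda\,n^{(d+1)/2}$.

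In $\Phi$, each of these columns is repeated $n^{d_0-d}$ times and multiplied by $b^{d/2-d_0}$. The squared norm becomes at most
$$b^{s+4}\sqrt\Lambda\;n^{d_0-(d-1)/2}\,b^{d-2d_0}=b^{s+5}\sqrt\Lambda\,(Q/b)^{d_0-(d-1)/2}\le b^{s+6}\sqrt\Lambda.$$

Next, each value of $(i_\ell(j)\bmod b)_{\ell\le r}$ is shared by at most $2h_1$ slices. Indeed, the first $\ell$ conditions define a set of period $2h_{\ell+1}$ with $2h_1$ points per period. This follows by induction, since the next condition selects exactly one interval of length $2h_{\ell+1}$ in each new period.

Different slices are orthogonal, and there are $d_0$ values of $d$. So, outside an event of probability at most $e^{-b}$ that depends only on the auxiliary processes,
$$\|\Phi\|^2\le2h_1d_0^2\,b^{s+6}\sqrt\Lambda\le b^{2s+10}\sqrt\Lambda\le b^{-2}. \tag{16}$$
The last step uses (12) and $s\ge25$.

**The reduction.** When $\|\Phi\|\le1/b$, draw a fresh white noise $N'$ and output
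$$Y=b\,\Phi W+(I-b^2\Phi\Phi^*)^{1/2}N'. \tag{17}$$
Otherwise output $N'$. Given $\Phi$, the noise in (17) is white with variance one. In the null model, $Y$ is therefore pure noise up to $o(1)$ in total variation. By (15), in the planted model it follows (1) up to $o(1)$, conditionally on the clique. A polynomial-time test that is not powerless would contradict Conjecture HPC.

**Estimation.** Suppose that a polynomial-time estimator satisfies $\mathbb P(f_\varepsilon\ge c_0)\ge c_0$ under $\pi$, along a subsequence, for some $c_0>0$. Run it on (17).

The record contains $(1-o(1))b$ complete blocks of level $r$, which correspond to distinct parts of group $r$. In each, draw a uniform slice $j$ and a uniform integer in $\{-2,\dots,2\}$. For $u\in\mathbb R$, add this integer to the rounding of $\chi_r(j)TQ^{1-r}(\hat\delta_j-u)$. If the result lies in $[Q]$, it designates a vertex of that part. Let $V_u$ be the set of these vertices. As $u$ varies there are $O(bQ)$ such sets, and they can be listed.

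On the event $f_\varepsilon\ge c_0$, fix $u$ attaining $f_\varepsilon$. By (14), the number of clique vertices in $V_u$ is a sum of independent indicators with mean at least $(c_0/5-o(1))b$. It exceeds $c_0b/10$ with probability $1-o(1)$.

Declare a clique if some $V_u$ spans more than $\frac12\binom{|V_u|}K+b^{K-1/2}$ hyperedges. These hyperedges lie inside one group, so the reduction has not read them. By Hoeffding's inequality, the null acceptance probability is $o(1)$. In the planted model, $c_0b/10$ clique vertices add order $b^K$ to the mean count, so the acceptance probability is at least $c_0-o(1)$. This contradicts the conjecture. Hence $\mathbb Ef_\varepsilon\to0$ under $\pi$, which proves part 3.

**Polynomials.** Let $F$ have degree $D\le b^{1/K}$, and take $W$ exactly Gaussian. Given $\Phi$ satisfying (16), the average of $F(Y)$ over $N'$ is a polynomial in $W$ of degree at most $D$. Its null mean is $\mathbb EF(N)$, and its null variance is at most $\operatorname{Var}F(N)$.

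For two independent cliques, the inner product of the indicators is a product of $K$ independent $\operatorname{Bin}(b,1/Q)$ variables. Each has $d$-th moment at most $d^d$. The sum in Lemma 2(d) is thus at most
$$\sum_{d=1}^D(2b^{-2}D^K)^d=O(1/b).$$

On the event where (16) fails, apply Lemma 2(d) conditionally on $x=U_\theta Z$, with $Z$ given by (15). We have $\mathbb E\|x\|^{2d}\le d!\,(\mathbb E\|x\|^2)^d\le d!\,L^{2d}$. By the Cauchy–Schwarz inequality, this event contributes at most $e^{-b/2}L^{CD}\sqrt{\operatorname{Var}F(N)}$. The factor $e^{-b/2}L^{CD}$ tends to zero, which proves part 2. □

### 6.5. Proof of Theorem 2(1)

In (13), let all digits be independent and uniform. Let each $\beta_i$ be half the sum of $b$ independent fair bits. We condition on the digits of level $r$, and show that the law of $Y$ is within $o(1)$ of that of $N$, uniformly in these digits.

Split $\mathcal S=\mathcal S^++\mathcal S^-$ according to whether $\lambda(\nu)>c_1$ or not, and split $Z$ and $x$ accordingly. By Lemma 1(b), the constant $c_1$ can be chosen so that $\|\Sigma_\theta^-\|\le1/32$. Moreover,
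$$T\mathcal S^+(\mathbb R)\le C\Gamma,\qquad\max_t\sum_{t'}|\Sigma_\theta^-[t,t']|^2\le C\int\lambda\,d\mathcal S^-\le C\Gamma/T. \tag{18}$$
For the second bound, apply Lemma 1(b) to $\mu=\mathcal S^-/\lambda$. The map $h\mapsto\int h\,e_{\theta,\nu}\,d\mu$ is then bounded on $L^2(\mu)$, and we take $h=\lambda(\nu)\overline{e_{\theta,\nu}(t)}$.

**A typical event.** For fixed digits,
$$|\mathbb E_\beta\,e_{\theta,\nu}(t)|\le L^{-9}. \tag{19}$$
To see this, replace $a_\theta(t)$ by a Taylor polynomial in $\theta'(t)$ of fixed degree, with error at most $L^{-10}$. This is possible because $B\le L^{-2\alpha}$. Expand the polynomial in the bits, which gives polynomially many terms of bounded degree and polynomially bounded size. Some $\beta_i$ has coefficient $1$ in $\theta(t)$. In each term, all but boundedly many of its $b$ bits contribute a factor of modulus $|\cos(\pi\kappa_\nu/2)|\le\cos(\pi/8)$. This proves (19).

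On each slice, $\theta$ has only polynomially many possible restrictions. By (18), (19) and Lemmas 2(a) and 3(b), there is an event $G$ of probability $1-o(1)$, depending only on $Z^\pm$, on which for all $j,q,\beta$,
$$\|P_jU_{\theta_q}Z\|\le L,\qquad\|\mathbb E_\beta P_jU_{\theta_q}Z\|\le L^{-4}, \tag{20}$$
$$\Big\|\sum_q(P_jU_{\theta_q}Z^+)(P_jU_{\theta_q}Z^+)^*\Big\|\le b^{s+5}\Gamma. \tag{21}$$

Let tildes denote an independent copy with the same digits of level $r$. The likelihood ratio of $Y$ given $G$ has null second moment
$$\mathbb P(G)^{-2}\,\mathbb E\big[\mathbf 1_G\mathbf 1_{\tilde G}\,e^{2\Re\langle x,\tilde x\rangle}\big].$$
It suffices to bound the expectation by $1+o(1)$.

**Symmetrization.** Let $\bar P_i=\sum_{ib\le j<(i+1)b}P_j$ and $O_i=\Re\langle\bar P_ix,\tilde x\rangle$. Given everything except $\beta$, the variable $O_i$ depends only on $\beta_i$ and $\beta_{i+1}$. The even terms are therefore independent, and so are the odd ones. By (20), $\sum_i|\mathbb E_\beta O_i|=o(1)$.

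Separate the parities by convexity, and symmetrize with independent signs $\sigma_i$. This gives
$$\mathbb E_\beta\,e^{2\sum O_i}\le(1+o(1))\,\mathbb E_{\beta,\sigma}\,e^{8\sum\sigma_iO_i}.$$
Put $D_\sigma=\sum_i\sigma_i\bar P_i$. By convexity again, it remains to bound by $1+o(1)$ each of the four quantities
$$\mathbb E\exp\big(32\,\Re\langle D_\sigma v,\tilde v\rangle\big),\qquad v\in\{x^+,x^-\},\quad\tilde v\in\{\tilde x^+,\tilde x^-\}. \tag{22}$$
Here we drop the restriction (20). We fix $Z^+,\tilde Z^+$ satisfying (21), and leave $Z^-,\tilde Z^-$ unconditioned. By symmetry, we may assume $v=x^+$ in the mixed case.

**Integration of the weak parts and the signs.** Set $V=x^+(x^+)^*$ if $v=x^+$, and $V=\Sigma_\theta^-$ if $v=x^-$. Define $\tilde V$ likewise. Let $M$ be the real symmetric matrix of the nonnegative quadratic form
$$y\longmapsto\operatorname{tr}(VD_y\tilde VD_y).$$
We claim that, given both deformations, (22) is at most $\exp(C\operatorname{tr}M)$.

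If $v=x^+$ and $\tilde v=\tilde x^+$, this follows from $\cosh u\le e^{u^2/2}$. Otherwise, Gaussian integration of the parts with superscript $-$ gives the bound $\exp(512\,\sigma^{\mathsf T}M\sigma)$. When there are two such parts, we use $256\|V\|\|\tilde V\|\le1/2$, together with $\det(I-X)^{-1}\le e^{2\operatorname{tr}X}$ for $0\preceq X\preceq I/2$.

In the mixed case, (21) gives $\|M\|\le b^{s+6}\Gamma$. In the remaining case, Schur's test and (18) give
$$\|M\|\le bT\max_t\sum_{t'}|V[t,t']|\,|\tilde V[t,t']|\le Cb\Gamma.$$
Both bounds tend to zero. For $0\preceq X\preceq I/4$, Gaussian linearization of the square gives
$$\mathbb Ee^{\sigma^{\mathsf T}X\sigma}\le\det(I-2X)^{-1/2}\le e^{2\operatorname{tr}X}.$$
This proves the claim.

**Integration of the digits.** By the Cauchy–Schwarz inequality,
$$\operatorname{tr}M=\sum_i\|V^{1/2}\bar P_i\tilde V^{1/2}\|_{\rm HS}^2\le b\sum_jF_j(\tilde q(j)),\qquad F_j(q)=\operatorname{tr}(VP_j\tilde V_qP_j),$$
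where $\tilde V_q$ is formed with $\tilde\theta_q$ in place of $\tilde\theta$.

By (21) and Lemma 3(b), $\|\sum_qP_j\tilde V_qP_j\|\le1$ for either type of $\tilde v$. If $v=x^+$, it follows that
$$\sum_qF_j(q)\le\|P_jx^+\|^2\le b^{s+5}\Gamma.$$
If $v=x^-$ and $\tilde v=\tilde x^-$, we use Lemma 1(a). For $|\nu-\tilde\nu|\le4B$ we sum over $q$ with Lemma 3(a), and for the other pairs we use $Q^r\le J$. This gives
$$\sum_qF_j(q)\le Cb^{s+1}T^2\iint\frac{d\mathcal S(\nu)\,d\mathcal S(\tilde\nu)}{(1+|\nu-\tilde\nu|/B)^2}\le Cb^{s+1}\Lambda.$$
Lemma 4, applied to the digits of $\tilde\theta$, now bounds (22) by
$$\exp\big(Ch_2\,b^{s+6}(\Lambda+\Gamma)\big)\le\exp(Cb^{10-3s})=1+o(1).$$
Every test is therefore powerless.

It also follows that $Y$ and the digits of level $r$ are within $o(1)$ of being independent. Under independence, take two slices in different blocks of level $r$, with that level inactive on both. The probability that both satisfy the conclusion of (14) for a common $u$ is at most $9/Q$, as one sees by eliminating $u$. Averaging over pairs of slices gives $\mathbb Ef_\varepsilon^2=o(1)$. □

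## 7. Discussion and conclusions

In the setting of Section 2.1, correlations between time slices lower the detection threshold from $\Lambda\approx1$ to $\Lambda+\Gamma\approx1$. Under Conjecture HPC, no polynomial part of this gain is available to efficient algorithms, whatever the spectrum. For separated narrow bands, the same holds for estimating the deformation. This supports the use of slice-based criteria in [1, 3], and it identifies the timbres for which exhaustive search would do much better.

The results have several limits. They locate thresholds only up to subpolynomial factors. They concern small slopes, since $B\to0$. The lower bounds are for the worst deformation in $\Theta$, so coherent processing may still be efficient for deformations with few parameters. The positive results use the spectrum, whereas the negative ones hold a fortiori when it is unknown. The thresholds for joint estimation of spectrum and deformation are not determined here, nor is the best efficient accuracy for unresolved spectra when $\Lambda$ is large.
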